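# On the Optimal Exponent for Socially Fair Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Socially fair low-rank approximation asks for a $k$-dimensional subspace that minimizes the largest reconstruction error among $\ell$ groups. Song, Vakilian, Woodruff, and Zhou gave a $(1+\varepsilon)$-approximation whose running time is exponential in $\mathrm{poly}(\ell,k,1/\varepsilon)$. We give one that runs in time $2^{O(kS/\varepsilon)}$ times a fixed polynomial, where
$$S=\min\Big\{k,\ \sqrt{k\log\ell},\ \frac{\log\ell}{\varepsilon}\Big\}.$$
In particular, the exponential factor is at most $\ell^{O(k/\varepsilon^2)}$. We also obtain a $(1+\varepsilon)$-approximation in polynomial time using $O(S+\log\ell)$ extra dimensions. Conversely, suppose that satisfiability has no randomized $2^{N^{1-\Omega(1)}}$-time algorithm. Then for small $\varepsilon$ and $\ell\ge(k/\varepsilon)^2$, the exponent $kS/\varepsilon$ is optimal up to a subpolynomial factor in all three regimes. This remains true when $cS$ extra dimensions are allowed, for a small constant $c>0$.

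## 1 Introduction

Many learning pipelines begin by projecting their data onto a low-dimensional subspace. Classical low-rank approximation chooses the subspace of least total squared error, which the singular value decomposition finds in polynomial time.

**Algorithmic fairness.** A small total error can hide a large error on one sub-population [STM+18]. The socially fair objective therefore charges a subspace for the group that it serves worst. Given matrices $A^{(i)}\in\mathbb R^{n_i\times d}$ for $\ell\ge2$ groups and a rank $k$, define
$$\mathrm{cost}(V)=\max_{i\in[\ell]}\|A^{(i)}V^\dagger V-A^{(i)}\|_F .$$
We call $\widetilde V$ a *$(1+\varepsilon)$-approximation* if $\mathrm{cost}(\widetilde V)\le(1+\varepsilon)\min_{V\in\mathbb R^{k\times d}}\mathrm{cost}(V)$.

Song, Vakilian, Woodruff, and Zhou [SVWZ24, Theorem 1.3] find such a $\widetilde V$ of rank $k$ in time $\frac1\varepsilon\mathrm{poly}(n)\cdot(2\ell)^{O(N)}$, where $n=\sum_i n_i$. Their analysis has $N=O(\ell k^2+k^3\varepsilon^{-2}\log\ell)$. We ask how the exponent should depend on $k$, $\ell$ and $\varepsilon$.

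### 1.1 Our Contributions and Technical Overview

Throughout, $\mathrm{poly}$ denotes a fixed polynomial in the input length and $1/\varepsilon$, and
$$L=\log_2\ell,\qquad S=\min\{k,\sqrt{kL},L/\varepsilon\},\qquad E=kS/\varepsilon .$$
These quantities have three regimes.

| Number of groups | $S$ | Exponent $E$ |
|---|---|---|
| $\log\ell\le\varepsilon^2k$ | $(\log\ell)/\varepsilon$ | $k(\log\ell)/\varepsilon^2$ |
| $\varepsilon^2k\le\log\ell\le k$ | $\sqrt{k\log\ell}$ | $k^{3/2}\sqrt{\log\ell}/\varepsilon$ |
| $k\le\log\ell$ | $k$ | $k^2/\varepsilon$ |

**Lower bound.** The running-time lower bound in [SVWZ24] assumes the exponential time hypothesis, a refutation of which has since been claimed (see [DL26, MIT26]). We assume only the weaker *randomized Satisfiability Hypothesis* (rSH) of [MIT26]. It says that for every $\zeta>0$, no bounded-error algorithm decides CNF satisfiability on inputs of length $N$ in time $O(2^{N^{1-\zeta}})$.

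**Theorem 1.1.** *There is a constant $c>0$ for which rSH implies the following. Let $(k_t,\ell_t,\varepsilon_t)_{t\ge1}$ be any parameter sequence, computable in time polynomial in $t$, with $\varepsilon_t\le c$, $\ell_t\ge(k_t/\varepsilon_t)^2$, and $E=\Theta(t)$. Let $\zeta>0$. Then no algorithm running in time $2^{E^{1-\zeta}}\cdot\mathrm{poly}$ finds a $(1+\varepsilon_t)$-approximation with probability $2/3$ on all instances with rank $k_t$ and at most $\ell_t$ groups. This holds even if the output may have rank up to $k_t+cS$.*

We store an assignment to $\Theta(E)$ Boolean variables in an off-diagonal block of a projection matrix, in cells of $O(\min\{k,L\})$ entries. The groups test a few cells at a time. The identity $Q^2=Q$ forces the block to have nearly the largest norm that these tests permit, and this pushes most cells close to codewords.

**Approximation scheme.** Our main theorem attains this exponent.

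**Theorem 1.2.** *For all $k$, $\ell$ and $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-approximation $\widetilde V\in\mathbb R^{k\times d}$ can be found with probability at least $2/3$ in time*
$$2^{O\left(\min\left\{k\varepsilon^{-2}\log\ell,\ \ k^{3/2}\varepsilon^{-1}\sqrt{\log\ell},\ \ k^2\varepsilon^{-1}\right\}\right)}\cdot\mathrm{poly}\;=\;2^{O(E)}\cdot\mathrm{poly}.$$

The main point is that the exponent falls below $k^2/\varepsilon$ as soon as $\log\ell=o(k)$. For fixed $\varepsilon$ and a number of groups polynomial in $k$, it is $O(k\log k)$.

We start from the semidefinite relaxation $0\preceq X\preceq I$, $\operatorname{tr}X=k$. Let $x$ be the $(k+1)$-st largest eigenvalue of $X$, and let $D$ be the sum of the eigenvalues after the $k$-th. The algorithm either rounds or branches.

- If $x\le\varepsilon$, the top $k$ eigenvectors are a good solution. If $D\gtrsim x^2L/\varepsilon^2$, the graph of a suitably scaled Gaussian matrix is a good solution of rank exactly $k$.
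- Otherwise, we use the fact that the optimal projection has a kernel vector in the top $(k+1)$-dimensional eigenspace of $X$. One of $2^{O(k)}$ linear cuts therefore separates it from $X$, and this cut lowers a log-determinant potential.

The potential is at most $D$, so it is small whenever rounding is unavailable. Using this at each dyadic scale of $x$ bounds the number of cuts on a branch by $O(S/\varepsilon)$.

**Bicriteria approximation.** With a few extra dimensions, no branching is needed.

**Theorem 1.3.** *A $(1+\varepsilon)$-approximation of rank $k+O(\min\{S+\log\ell,\ k/\varepsilon\})$ can be found with probability at least $2/3$ in time $\mathrm{poly}$. In particular, rank $k+O(\varepsilon^{-1}\log\ell)$ suffices.*

For comparison, [SVWZ24, Theorem 1.4] has rank $O(k\log\log k\log^2d)$ and ratio $\ell^a2^{1/a}\cdot O(k\log\log k\log d)$ for $a\in(0,1)$. For small $\varepsilon$ and $(k/\varepsilon)^2\le\ell\le2^k$, Theorems 1.1 and 1.3 show that, under rSH, the number of extra dimensions needed for polynomial time is $\Theta(S)$.

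### 1.2 Related Work

Samadi et al. [STM+18] introduced the semidefinite approach to fair PCA. Tantipongpipat et al. [TSS+19] showed that extreme points of the relaxation have rank $k+O(\sqrt\ell)$, and gave an exact algorithm with running time $d^{O(\ell+k^2)}$. Statistical aspects of worst-group low-rank approximation are studied in [FRBP26].

When every group is a single row, the problem is $\ell_\infty$ subspace approximation, the linear version of the minimum-radius $k$-flat problem. For $k$-flats, Har-Peled and Varadarajan [HV02] gave a scheme with running time $d\,n^{O(k^6\varepsilon^{-5}\log(1/\varepsilon))}$. The schemes of [HV04, Pan04] are linear in $nd$ and doubly exponential in $k^2$. Shyamalkumar and Varadarajan [SV12] handle the $\ell_p$ objective with exponent $O(pk^2\varepsilon^{-1}\log^2(k/\varepsilon))$. Taking $p\approx L/\varepsilon$ gives exponent $\widetilde O(k^2L/\varepsilon^2)$ for single-row groups. In polynomial time, semidefinite rounding gives ratio $O(\sqrt{\log n})$ for this case [VVYZ07], and every constant ratio is NP-hard [BGK00, DTV11].

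Several of our ingredients come from earlier work.

- Guessing a step toward the optimum and charging it to a potential is the strategy of [HV04, Pan04].
- The regularized log-determinant is a standard surrogate for rank [FHB03].
- The scaling of our Gaussian matrix is suggested by deterministic equivalents for random projections, as in [DLLM20]. We analyze it with the convex form [TOH14] of Gordon's comparison inequality [Gor88].
- The fourth-moment estimate in Lemma 2.9 is of the kind used for semidefinite rounding in [HLNZ08].
- Enforcing Boolean values by combining linear constraints with a norm constraint is classical in hardness proofs for radii, for example [BGK00].

### 1.3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle M,X\rangle=\operatorname{tr}(M^\top X)$. All projections are orthogonal. Let $M_i=(A^{(i)})^\top A^{(i)}$. If $Q$ projects onto the orthogonal complement of a subspace, then the squared loss of group $i$ is $\langle M_i,Q\rangle$. We denote the optimal *squared* cost by $\mathsf{OPT}$.

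The input is rational. Let $A$ be the matrix of all rows. If $\operatorname{rank}A\le k$, its row space is optimal. Otherwise $k<d$ and $\mathsf{OPT}\ge\sigma_{k+1}(A)^2/\ell\ge2^{-\mathrm{poly}}$. We assume the latter case and take $\varepsilon\le1/4$.

Let $\mathcal F_k=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=k\}$. For $X\in\mathcal F_k$, put $Y=I-X$. In an eigenbasis, write $X=X_1\oplus X_2$ and $Y=Y_1\oplus Y_2$, where $X_1$ carries the $k$ largest eigenvalues. Set
$$x=x(X)=\|X_2\|,\qquad D=D(X)=\operatorname{tr}X_2=\operatorname{tr}Y_1 .$$
The trace constraint gives
$$X_1\succeq I/d,\qquad x\le\tfrac k{k+1},\qquad D\le k,\qquad \operatorname{tr}(XY)\le\min\{k,2D\}.\tag{1}$$

We describe eigendecompositions, square roots and Gaussian samples as exact. Polynomially many bits suffice for them, since the algorithms invert only matrices with eigenvalues at least $1/\mathrm{poly}$, and additive errors $2^{-\mathrm{poly}}$ can be absorbed in $\varepsilon\,\mathsf{OPT}$.

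## 2 Socially Fair Low-Rank Approximation

### 2.1 Lower Bounds

We use the quasi-linear PCP theorem and a bound for random sign matrices.

**Theorem 2.1** ([BS08, Din07], with the degree reduction of [PY91]). *There are constants $\delta_0,\Delta>0$ and a polynomial-time map from CNF formulas of length $N_0$ to 3-CNF formulas with $N_0\,\mathrm{polylog}\,N_0$ variables, each occurring in between $1$ and $\Delta$ clauses. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment violates at least a $\delta_0$ fraction of the output clauses.*

**Theorem 2.2** ([Ver12, Theorem 5.39]). *There is a constant $C_0$ such that a uniformly random $C\in\{\pm1\}^{m\times r}$ satisfies $\|C\|\le\sqrt m+C_0\sqrt r$ with probability at least $0.9$.*

Fix a rational $0<\gamma\le\delta_0/(10^8\Delta)$ and put $\mu=1-\gamma$. Fix a power of four $K\ge\max\{16,(C_0/\gamma)^2\}$.

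**Parameters.** The construction takes powers of four $b,r,m$, integers $k,\rho,s\ge0$, and a rational tolerance $\xi>0$, subject to
$$b\le r,\quad m\ge Kr,\quad \rho\in\{r,m+r\},\quad d:=k+\rho\ge m+2r,\quad 3\xi\rho+s\le\Gamma:=\gamma\sqrt{rb}.\tag{2}$$
Note that $\Gamma\le\gamma r$ and $\xi\le\gamma/3$. It also takes a 3-CNF formula $\varphi$ with $N\in[mr/16,mr/8]$ variables, each occurring in between $1$ and $\Delta$ clauses.

Split the coordinates of $\mathbb R^d$ into blocks $1,2,3,4$ of sizes $r$, $m$, $r$ and $d-m-2r$. Write $e_i$ and $f_j$ for the basis vectors of blocks 1 and 2, and $Q_{11},Q_{21},\dots$ for the blocks of a matrix $Q$.

**Cells and checks.** Partition $[r]$ into intervals $J$ of length $b$. For $y\in\mathbb R^b$, let $y_J\in\mathbb R^d$ be $y$ placed on the interval $J$ of block 1. A *cell* is a pair $(j,J)$ with $j\in[m]$. Distribute the variables of $\varphi$ among the $mr/b$ cells, at most $\lceil b/8\rceil$ to each.

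The greedy Gilbert–Varshamov construction gives, in time $2^{O(b)}$, a code $\{0,1\}^{\lceil b/8\rceil}\to\{\pm1\}^b$ with Hamming distance at least $b/4$. Each cell encodes its variables by this code, multiplied entrywise by its own independent uniform sign vector. Distinct codewords of a cell are at Euclidean distance at least $\sqrt b$.

A *check* consists of at most three cells and a set of allowed tuples of their codewords. Each cell forms a check in which every codeword is allowed. Each clause forms a check on the cells holding its variables, in which the tuples satisfying the clause are allowed. For a check on $t$ cells, define
$$\psi(y_1,\dots,y_t)=\max\Big\{0,\ \max_{(c_1,\dots,c_t)\text{ allowed}}\sum_{a=1}^t\langle y_a,c_a\rangle\Big\}.$$
This function is $\sqrt b$-Lipschitz in each argument.

**Tests.** A *test* is a matrix $B$ with a budget $\beta>0$. It will become a group after rescaling. Define
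$$\mathcal Y=\{2^p\gamma z:\ p\in\{0,\dots,\log_2m\},\ z\in\mathbb Z^b,\ |z|\le(1+1/\gamma)\sqrt b\},\qquad \lambda=\sqrt{r/(mb)},$$
$$(q,\beta_3)=\begin{cases}\big(\frac{\mu^2r}{2m},\ \frac{(1-\mu^2)r}2\big)&\text{if }\rho=r,\\[3pt] \big(1-\frac{\mu^2r}{2m},\ r-\frac{(1-\mu^2)r}2\big)&\text{if }\rho=m+r.\end{cases}$$
In both cases $r/2+mq+\beta_3=\rho$. There are three kinds of tests.

1. Each row $e_i$ has budget $1/2$, and each row $f_j$ has budget $q$. The coordinate projections onto blocks 3 and 4 have budgets $\beta_3$ and $\xi$.
2. For all $J$, $y\in\mathcal Y$ and $i\in[r]$, each nonzero row $v\in\{y_J,\ e_i+y_J/\sqrt b\}$ has budget $|v|^2/2$.
3. For each check on cells $(j_a,J_a)_{a\le t}$ and all $y_1,\dots,y_t\in\mathcal Y$, the matrix with rows $f_{j_a}+\lambda(y_a)_{J_a}$ has budget
$$\sum_a\big(q+\lambda^2|y_a|^2/2\big)+\frac{\lambda}{\sqrt m}\,\psi(y_1,\dots,y_t).$$

A volume bound gives $|\mathcal Y|\le2^{O(b)}\log m$, so there are at most $2^{O(b)}mr\log^3m$ tests. All their entries and budgets are rational.

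For a projection $Q$, put $W=2\sqrt m\,Q_{21}$. A row $v=f_j+\lambda y_J$ then has cost
$$v^\top Qv=f_j^\top Qf_j+\lambda^2y_J^\top Qy_J+\frac\lambda{\sqrt m}\langle y,W_{j,J}\rangle.\tag{3}$$

**Lemma 2.3 (Completeness).** *If $\varphi$ is satisfiable, then with probability at least $0.9$ some projection $Q$ of rank $\rho$ satisfies $\|BQ\|_F^2\le\beta$ for every test.*

*Proof.* The codewords of a fixed satisfying assignment form a uniformly random matrix $C\in\{\pm1\}^{m\times r}$. By Theorem 2.2, with probability at least $0.9$ we have $\mu\|C\|\le\mu(1+\gamma)\sqrt m\le\sqrt m$. In that event,
$$U=\begin{bmatrix}\mu C/\sqrt m\\ (I-\mu^2C^\top C/m)^{1/2}\end{bmatrix}$$
has orthonormal columns. Hence
$$\Pi_\pm=\frac12\begin{bmatrix}I&\pm U^\top\\ \pm U&UU^\top\end{bmatrix}$$
are rank-$r$ projections on the first three blocks. On these blocks take $Q=\Pi_+$ if $\rho=r$, and $Q=I-\Pi_-$ if $\rho=m+r$. Let $Q$ vanish on block 4.

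Then $Q_{11}=I/2$, $f_j^\top Qf_j=q$, $\operatorname{tr}Q_{33}=\beta_3$ and $W=\mu C$. The first two kinds of tests are satisfied directly, and the third kind is satisfied by (3). ∎

For soundness, fix any outcome of the random signs. Suppose that $Q$ is a projection with
$$\operatorname{rank}Q\ge\rho-s\qquad\text{and}\qquad\|BQ\|_F^2\le(1+\xi)\beta\ \text{ for every test}.\tag{4}$$
Define the slacks
$$H=\tfrac{1+\xi}2I-Q_{11},\qquad h_j=(1+\xi)q-f_j^\top Qf_j,$$
$$h'=(1+\xi)\beta_3-\operatorname{tr}Q_{33},\qquad h''=(1+\xi)\xi-\operatorname{tr}Q_{44}.$$
By the tests of the first kind, all of $H_{ii},h_j,h',h''$ are nonnegative. Moreover,
$$\operatorname{tr}H+\sum_jh_j+h'+h''=(1+\xi)(\rho+\xi)-\operatorname{tr}Q\le3\xi\rho+s\le\Gamma.\tag{5}$$
We have $\|H\|\le1$, and the tests of the second kind say that $v^\top Hv\ge0$ for their rows $v$. Let $H_J$ be the principal submatrix of $H$ on $J$, and put
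$$t_J=\operatorname{tr}H_J,\qquad \widehat H_J=H_J+(t_J/b)I,\qquad\text{so that }\operatorname{tr}\widehat H_J=2t_J .$$

We pass from $\mathcal Y$ to arbitrary vectors by unbiased rounding. Given $w\in\mathbb R^b$ with $|w|^2\le m$, let $p\ge0$ be the least integer with $|w|\le2^p\sqrt b$. Round each coordinate independently to an adjacent multiple of $2^p\gamma$, preserving its mean. The result $\widehat w$ lies in $\mathcal Y$, and each coordinate has variance at most $\gamma^2(1+|w|^2/b)$. Therefore
$$\mathbb E|\widehat w-w|^2\le\gamma^2(b+|w|^2),$$
$$\mathbb E\,\widehat w^\top H_J\widehat w\le w^\top H_Jw+\gamma^2(1+|w|^2/b)\,t_J\le w^\top\widehat H_Jw+t_J.\tag{6}$$
The left side of (6) is nonnegative. Applying its first inequality to all $w$ with $|w|^2=b$, and using $2\gamma^2\le1$, shows that $\widehat H_J\succeq0$.

**Lemma 2.4.** *Under (4), $W^\top W\preceq mI$ and $\|W\|_F^2\ge(1-32\gamma)mr$.*

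*Proof.* The identity $Q^2=Q$ gives
$$Q_{21}^\top Q_{21}+Q_{31}^\top Q_{31}+Q_{41}^\top Q_{41}=\tfrac14I-\big(Q_{11}-\tfrac12I\big)^2,\tag{7}$$
which implies the first claim.

For $i\in[r]$ and an interval $J$, let $w=-\sqrt r\,H_{J,i}$. Then $|w|^2\le r\le m$. Averaging the test $e_i+\widehat w_J/\sqrt b$ and using (6) gives
$$2\sqrt{r/b}\;|H_{J,i}|^2\le H_{ii}+\big(w^\top\widehat H_Jw+t_J\big)/b .$$
For fixed $J$, the sum of $ww^\top$ over $i$ is a principal submatrix of $rH^2\preceq rI$. Since $\widehat H_J\succeq0$, the terms $w^\top\widehat H_Jw$ sum over $i$ to at most $2rt_J$. Summing over all $i$ and $J$ yields
$$2\sqrt{r/b}\,\|H\|_F^2\le4(r/b)\operatorname{tr}H .$$
By (5), $\|H\|_F^2\le2\gamma r$. Hence $\|Q_{11}-\frac12I\|_F^2\le2\|H\|_F^2+\xi^2r/2\le5\gamma r$.

Next, $|\operatorname{tr}Q_{33}-\beta_3|=|\xi\beta_3-h'|\le\Gamma$. Using $Q^2=Q$ again,
$$\|Q_{31}\|_F^2\le\operatorname{tr}(Q_{33}-Q_{33}^2)\le\min\{\operatorname{tr}Q_{33},\,r-\operatorname{tr}Q_{33}\}\le\tfrac{(1-\mu^2)r}2+\Gamma\le2\gamma r .$$
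Likewise $\|Q_{41}\|_F^2\le\operatorname{tr}Q_{44}\le2\xi\le\gamma r$. Taking the trace of (7) gives $\|Q_{21}\|_F^2\ge r/4-8\gamma r$, which is the second claim. ∎

**Lemma 2.5 (Soundness).** *Under (4), some assignment violates less than a $\delta_0$ fraction of the clauses of $\varphi$.*

*Proof.* To each cell $(j,J)$ attach the vector $w=W_{j,J}$, which has $|w|^2\le m$, and the error
$$\mathrm{err}=3\gamma(b+|w|^2)+m\sqrt{b/r}\;h_j+\sqrt{r/b}\,\big(w^\top\widehat H_Jw+t_J\big)\ \ge0 .$$
For fixed $J$, Lemma 2.4 gives $\sum_jww^\top\preceq mI$. Thus $\sum_jw^\top\widehat H_Jw\le2mt_J$, and (5) gives
$$\sum_{\text{cells}}\mathrm{err}\le6\gamma mr+m\sqrt{r/b}\Big(\sum_jh_j+3\operatorname{tr}H\Big)\le9\gamma mr.\tag{8}$$

By (3), a test of the third kind, multiplied by $\sqrt m/\lambda$, says that
$$\sum_a\langle y_a,w_a\rangle\le(1+\xi)\psi(y_1,\dots,y_t)+\sum_a\Big(m\sqrt{b/r}\;h_{j_a}+\sqrt{r/b}\;y_a^\top H_{J_a}y_a\Big).$$
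Take $y_a=\widehat w_a$ and average. The Lipschitz bound gives
$$\mathbb E\,\psi(\widehat w_1,\dots,\widehat w_t)\le\psi(w_1,\dots,w_t)+\gamma\sum_a(b+|w_a|^2).$$
Also $\psi(w_1,\dots,w_t)\le\sum_a(b+|w_a|^2)$ and $\xi\le\gamma$. Together with (6), this shows that every check satisfies
$$\sum_a|w_a|^2\le\psi(w_1,\dots,w_t)+\sum_a\mathrm{err}_a.\tag{9}$$

For a single-cell check, (9) gives $|w|^2\le\sqrt b\,|w|+\mathrm{err}$, and so $(|w|-\sqrt b)^2\le b-|w|^2+2\,\mathrm{err}$. By Lemma 2.4 and (8),
$$\sum_{\text{cells}}\Big((|w|-\sqrt b)^2+\mathrm{err}\Big)\le59\gamma mr .$$
Call a cell *good* if its term in this sum is at most $10^{-4}b$. A good cell has $|w|^2\ge0.98b$ and $\mathrm{err}\le10^{-4}b$.

Decode every cell to a codeword nearest to its vector $w$. Consider a clause whose cells are all good. By (9), $\psi(w_1,\dots,w_t)>0$, and an allowed tuple attaining $\psi$ satisfies
$$\sum_a|w_a-c_a|^2\le\sum_a\big(b-|w_a|^2+2\,\mathrm{err}_a\big)<b/4 .$$
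Each $c_a$ is therefore the unique nearest codeword, so the decoded assignment satisfies the clause.

The cells that are not good hold at most $59\cdot10^4\gamma mr<10^7\gamma N$ variables. There are at least $N/3$ clauses, so the violated fraction is at most $3\cdot10^7\gamma\Delta<\delta_0$. ∎

It remains to fit the construction to the given parameters.

*Proof of Theorem 1.1.* Write $\lfloor z\rfloor_4$ for the largest power of four that is at most $z$. Given $(k,\ell,\varepsilon)$, set
$$\xi=7\varepsilon,\qquad b=\lfloor\min\{k,c_1L\}\rfloor_4,\qquad R=\Big\lfloor b\Big(\frac{\gamma}{24K\xi}\Big)^2\Big\rfloor_4 ,$$
where $c_1$ is a small constant fixed below. Since $\varepsilon\le c$ and $\ell\ge\varepsilon^{-2}$, taking $c$ small ensures $R\ge b\ge1$.

- If $k\ge2KR$, take $r=\rho=R$ and $m=\lfloor k/2\rfloor_4$. Then $m\ge Kr$, $k\ge m+r$, and $\xi\rho\le\Gamma/(24K)$.
- If $k<2KR$, take $r=\lfloor\min\{k,R\}\rfloor_4$, $m=\lfloor\Gamma/(12\xi)\rfloor_4$, and $\rho=m+r$. Since $\Gamma/(12\xi)\ge2K\sqrt{rR}$, we have $m\ge Kr$. Also $k\ge r$ and $\xi\rho\le\Gamma/6$.

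Thus (2) holds with $s=\lfloor\Gamma/2\rfloor$. In both cases $r=\Theta(\min\{k,b/\varepsilon^2\})$, and so
$$\sqrt{rb}=\Theta(S),\qquad mr=\Theta\big(k\sqrt{rb}/\varepsilon\big)=\Theta(E).$$
In particular $s\ge\lfloor cS\rfloor$ when $c$ is small.

Choose $c_1$ so that the factor $2^{O(b)}$ in the number of tests is at most $\ell^{1/8}$. Since $E\le k^{3/2}\sqrt L/\varepsilon\le\ell^{3/4}\sqrt L$, there are at most $\ell$ tests when $c$ is small. Turn each test into a group $\omega B$, with $\omega$ rational and $1/(1+\varepsilon)\le\omega^2\beta\le1$. As $b^2\le mr$, the instance is built in time $2^{O(\sqrt E)}$.

Now take a CNF formula of length $N_0$ and apply Theorem 2.1. Choose $t=N_0\,\mathrm{polylog}\,N_0$ so that the resulting formula has at most $mr/16$ variables for the parameters $(k_t,\ell_t,\varepsilon_t)$. Take disjoint copies to obtain $\varphi$ with $N\in[mr/16,mr/8]$ variables. Run the assumed algorithm, and accept if it returns a subspace of dimension at most $k+s$ and cost at most $1+\varepsilon$.

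If the formula is satisfiable, Lemma 2.3 gives $\mathsf{OPT}\le1$ with probability at least $0.9$, so we accept with probability at least $0.6$. If we accept, the projection onto the complement of the output satisfies (4), because $(1+\varepsilon)^3\le1+\xi$. Lemma 2.5 and Theorem 2.1 then show that the formula is satisfiable. Two repetitions thus decide satisfiability with bounded error in time $2^{O(t^{1-\zeta}+\sqrt t)}=2^{N_0^{1-\Omega(1)}}$, contradicting rSH. ∎

### 2.2 $(1+\varepsilon)$-Approximation Algorithm

We first describe the rounding and then the search that uses it.

> **Algorithm 1: Gaussian rounding**
>
> **Input:** $X\in\mathcal F_k$ with $D=D(X)>0$. **Output:** a $k$-dimensional subspace.
>
> 1. In an eigenbasis of $X$, set $\Lambda_1=(Y_1X_1^{-1})^{1/2}$ and $\Lambda_2=(X_2Y_2^{-1})^{1/2}$.
> 2. Draw $G\in\mathbb R^{k\times(d-k)}$ with independent $N(0,1/D)$ entries, and set $Z=\Lambda_1G\Lambda_2$.
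> 3. Return $\{(u,Z^\top u):u\in\mathbb R^k\}$.

Let $Q$ project onto the orthogonal complement of the output. We analyze $Q$ with two known tools.

**Theorem 2.6** (Convex Gaussian min-max theorem, [TOH14, Theorem II.1 and (21)]). *Let a matrix $G$ and vectors $g,h$ have independent $N(0,1)$ entries. Let $\mathcal U,\mathcal W$ be compact convex sets. Let $f(u,w)$ be continuous, convex in $u$, and concave in $w$. Then for every $T$,*
$$\Pr\Big[\min_{u\in\mathcal U}\max_{w\in\mathcal W}\big(u^\top Gw+f(u,w)\big)>T\Big]\le2\Pr\Big[\min_{u\in\mathcal U}\max_{w\in\mathcal W}\big(|u|\,h^\top w+|w|\,g^\top u+f(u,w)\big)\ge T\Big].$$

**Theorem 2.7** ([LM00, Lemma 1]). *For $B\succeq0$, a standard Gaussian vector $g$, and $z>0$,*
$$\Pr\big[\,|g^\top Bg-\operatorname{tr}B|>2\|B\|_F\sqrt z+2\|B\|z\,\big]\le2e^{-z}.$$

The next lemma is the core of the rounding. Its error term is proportional to $XY$, which will let us cancel most of the error by perturbing $X$ beforehand.

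**Lemma 2.8.** *For every $a\in\mathbb R^d$ and $s\in(0,1/2]$,*
$$\Pr\big[a^\top Qa>a^\top(Y+sXY)a\big]\le36\exp(-s^2D/25600).$$

*Proof.* We may assume $a\ne0$ and $0\prec X\prec I$. Indeed, one can replace $X$ by $(1-\nu)X+\nu(k/d)I$ and let $\nu\to0$. By (1), $Q$ is continuous in $\nu$. The event is a strict inequality, so Fatou's lemma transfers the bound to the limit.

Put $\bar a=(XY)^{1/2}a$, and scale $a$ so that $|\bar a|=1$. Write $a=(a_1,a_2)$ and $\bar a=(\bar a_1,\bar a_2)$ according to the two blocks. Set
$$\alpha=|\bar a_1|^2,\quad\beta=|\bar a_2|^2,\quad p=\frac{\operatorname{tr}Y_1^2}D,\quad q=\frac{\operatorname{tr}X_2^2}D,\quad\delta=\frac s{40},\quad T=\sqrt{a^\top Ya+40\delta}.$$
Then $\alpha+\beta=1$, $p\le1-x$ and $q\le x$. In particular $pq\le1/4$. We must bound the probability that $|Qa|>T$.

*Step 1: comparison.* Let $f(u,w)=\sqrt{1-|w|^2}\,|a_1-u|+w^\top a_2$. The distance from $a$ to $(u,Z^\top u)$ equals $\max_{|w|\le1}\big(f(u,w)-u^\top Zw\big)$. Restricting $u$ to the ball $|u-a_1|\le T$ can only increase the minimum of this distance. Apply Theorem 2.6 in the variables $\Lambda_1u/\sqrt D$ and $\Lambda_2w$, using the symmetry of Gaussians to choose signs. This gives $\Pr[|Qa|>T]\le2\Pr[\phi\ge T]$, where
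$$\phi=\min_{|u-a_1|\le T}\ \max_{|w|\le1}\Big(f(u,w)+|\Lambda_1u|\,h^\top\Lambda_2w-|\Lambda_2w|\,g^\top\Lambda_1u\Big)$$
and $g,h$ have independent $N(0,1/D)$ entries.

*Step 2: a typical event.* The four linear forms
$$\bar a_1^\top g,\quad\bar a_1^\top Y_1g,\quad\bar a_2^\top X_2h,\quad\bar a_2^\top Y_2h$$
have mean zero and variance at most $1/D$. The five quadratic forms
$$g^\top Y_1g,\quad g^\top Y_1^2g,\quad g^\top X_1Y_1g,\quad h^\top X_2^2h,\quad h^\top X_2Y_2h$$
have means $1$, $p$, $1-p$, $q$ and $1-q$. Their matrices are positive semidefinite, with norm at most $1$ and trace at most $D$. Apply the Gaussian tail bound to the linear forms, and Theorem 2.7 with $z=\delta^2D/16$ to the quadratic forms. All nine are within $\delta$ of their means, except with probability $18e^{-\delta^2D/16}$. It suffices to prove $\phi<T$ on this event.

*Step 3: choosing $u$.* Define $t>0$ and $u$ by
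$$t^2=\frac{\beta+q\alpha+21\delta}{1-pq},\qquad u=X_1a_1+t(X_1Y_1)^{1/2}g .$$
Since $\delta\le1/80$, we have $21\delta\le t^2\le2$. Also $\Lambda_1u=\bar a_1+tY_1g$. Put
$$\sigma=|\Lambda_1u|,\qquad\tau=g^\top\Lambda_1u,\qquad y=a_2+\sigma\Lambda_2h,\qquad v=(X_2Y_2)^{1/2}y=\bar a_2+\sigma X_2h .$$
Expanding these expressions on the typical event gives
$$\sigma^2\le\alpha+pt^2+5\delta\le4,$$
$$|v|^2\le\beta+q\sigma^2+8\delta\le\beta+q\alpha+pqt^2+13\delta=t^2-8\delta,$$
$$\tau\ge t-(1+t)\delta\ge t-2.5\delta\ge0 .$$
Hence $\tau^2\ge t^2-5t\delta\ge|v|^2$. Since $\Lambda_2v=X_2y$, every $w$ satisfies
$$w^\top y-\tau|\Lambda_2w|\le w^\top(y-\Lambda_2v)=w^\top Y_2y .$$
By Cauchy–Schwarz, the inner maximum at $u$ is therefore at most $(|a_1-u|^2+|Y_2y|^2)^{1/2}$.

*Step 4: the value.* We have $a_1-u=Y_1a_1-t(X_1Y_1)^{1/2}g$ and $Y_2y=Y_2a_2+\sigma(X_2Y_2)^{1/2}h$. Thus
$$\begin{aligned}|a_1-u|^2+|Y_2y|^2&\le|Ya|^2+(1-p)t^2+(1-q)\sigma^2+13\delta\\&\le|Ya|^2+(1-pq)t^2+(1-q)\alpha+18\delta\\&=|Ya|^2+\alpha+\beta+39\delta\\&=a^\top Ya+39\delta\ <\ T^2 .\end{aligned}$$
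The last equality uses $Y^2+XY=Y$. So $u$ lies in the allowed ball, and $\phi<T$. ∎

A union bound over rows would cost $\log n$. The next lemma pays only for the number of groups.

**Lemma 2.9.** *Let $C_1=10^6$ and $s\in(0,1/2]$. If $s^2D\ge C_1L$, then with probability at least $0.9$,*
$$\langle M_i,Q\rangle\le\langle M_i,Y+sXY\rangle\quad\text{for all }i\in[\ell].$$

*Proof.* A centered Gaussian quadratic form $\chi=\sum_j\lambda_j(g_j^2-1)$ satisfies
$$\mathbb E\chi^4=48\sum_j\lambda_j^4+12\Big(\sum_j\lambda_j^2\Big)^2\le15(\mathbb E\chi^2)^2 .$$
If $\chi$ is not identically zero, Cauchy–Schwarz and Hölder give
$$\Pr[\chi\ge0]\ge\frac{(\mathbb E|\chi|)^2}{4\,\mathbb E\chi^2}\ge\frac{(\mathbb E\chi^2)^2}{4\,\mathbb E\chi^4}\ge\frac1{60}.$$
The final bound also holds when $\chi\equiv0$.

Draw $a\sim N(0,M_i)$ independently of $Q$. If $Q$ violates the inequality for group $i$, then $a^\top(Q-Y-sXY)a$ has positive mean conditional on $Q$. It is then positive with conditional probability at least $1/60$. By Lemma 2.8, group $i$ therefore fails with probability at most $2160\exp(-s^2D/25600)\le0.1/\ell$. ∎

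Put $\kappa=100C_1L/\varepsilon^2$. Call $X\in\mathcal F_k$ *roundable* if $x\le\varepsilon$ or $D\ge\kappa x^2$.

**Lemma 2.10.** *Given a roundable $X$, one can find in polynomial time a projection $Q$ of rank $d-k$ such that, with probability at least $0.9$, $\langle M_i,Q\rangle\le(1+2\varepsilon)\langle M_i,Y\rangle$ for all $i$.*

*Proof.* If $x\le\varepsilon$, let $Q$ project onto the second block. Then $Q\preceq Y/(1-\varepsilon)\preceq(1+2\varepsilon)Y$.

If $x\ge1/2$, then $\varepsilon^2D\ge C_1L$. Apply Lemma 2.9 with $s=\varepsilon$, and use $XY\preceq Y$.

Suppose that $\varepsilon<x<1/2$. Define
$$\theta=\frac\varepsilon{4x}<\frac14,\qquad\theta'=\frac{\theta\operatorname{tr}(X_1Y_1)}D\le\theta,\qquad X'=(X_1+\theta X_1Y_1)\oplus(1-\theta')X_2 .$$
Then $X'\in\mathcal F_k$, its first block still carries the $k$ largest eigenvalues, and $D(X')\ge3D/4$. For $s=\theta/2$ we have $s^2D(X')\ge3\varepsilon^2\kappa/256\ge C_1L$. So Lemma 2.9 applies to $X'$ and $Y'=I-X'$.

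On the first block, $Y_1'=Y_1-\theta X_1Y_1$ and $X_1'Y_1'\preceq2X_1Y_1$. Hence $Y_1'+sX_1'Y_1'\preceq Y_1$. On the second block, $X_2\preceq2xY_2$, and so
$$Y_2'+sX_2'Y_2'\preceq Y_2+\tfrac32\theta X_2\preceq(1+3\theta x)Y_2\preceq(1+\varepsilon)Y_2 .$$
Thus $Y'+sX'Y'\preceq(1+\varepsilon)Y$. ∎

We now search for a roundable point. For $\eta\in(0,1]$, define the concave potential
$$\Phi_\eta(X)=\eta\big(\ln\det(I+X/\eta)-k\ln(1+1/\eta)\big).$$

**Lemma 2.11.** *For $X\in\mathcal F_k$, we have $0\le\Phi_\eta(X)\le D(X)$ and $\Phi_{\eta/2}(X)\le2\Phi_\eta(X)$.*

*Proof.* Since $\operatorname{tr}X=k$, the potential is the sum, over the eigenvalues $z$ of $X$, of
$$p_\eta(z)=\eta\big(\ln(1+z/\eta)-z\ln(1+1/\eta)\big).$$
This function vanishes at $0$ and $1$, and $p_\eta''(z)=-\eta/(\eta+z)^2$. It follows that both $p_\eta$ and $2p_\eta-p_{\eta/2}$ are concave, and hence nonnegative on $[0,1]$.

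For the upper bound, each of the top $k$ eigenvalues contributes at most $\ln(1+1/\eta)$ to the log-determinant. Every other eigenvalue $z$ contributes at most $z/\eta$. ∎

Let $\mathcal N(X)$ be a $1/4$-net of the unit sphere in the span of the top $k+1$ eigenvectors of $X$. Normalizing the points of a grid of mesh $\Theta(1/\sqrt k)$ gives such a net, with $2^{O(k)}$ points, in time $2^{O(k)}\cdot\mathrm{poly}$. Put $R=(X+\eta I)^{-1/2}$. For a convex set $\mathcal K\subseteq\mathcal F_k$, define its *cuts*
$$\mathcal K_{w,\pm}=\{X'\in\mathcal K:\ \pm w^\top R(X'-X)Rw\ge1/5\},\qquad w\in\mathcal N(X).$$

**Lemma 2.12.** *Let $\mathcal K\subseteq\mathcal F_k$ be compact and convex. Let $X\in\mathcal K$ satisfy $x(X)\ge\eta$ and $\Phi_\eta(X)\ge\max_{\mathcal K}\Phi_\eta-\eta/250$. Then:*

1. *Every rank-$k$ projection $P\in\mathcal K$ lies in some cut, and satisfies its inequality with slack at least $1/20$.*
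2. *Every $X'$ in any cut has $\Phi_\eta(X')\le\max_{\mathcal K}\Phi_\eta-\eta/250$.*

*Proof.* The span of the top $k+1$ eigenvectors contains a unit vector $w_0$ with $PRw_0=0$. The eigenvalues of $X$ on this span are at least $\eta$, so
$$w_0^\top R(P-X)Rw_0=-w_0^\top X(X+\eta I)^{-1}w_0\le-1/2 .$$
The absolute value of a quadratic form attains at least half of its maximum over the unit sphere on any $1/4$-net [Ver12, Lemma 5.4]. Hence some $w\in\mathcal N(X)$ has $|w^\top R(P-X)Rw|\ge1/4$. This proves the first claim.

For the second, let $\nu_j>0$ be the eigenvalues of $R(X'+\eta I)R=I+R(X'-X)R$. At least one of them lies outside $(4/5,6/5)$. Therefore
$$\Phi_\eta\Big(\frac{X+X'}2\Big)-\frac{\Phi_\eta(X)+\Phi_\eta(X')}2=\eta\sum_j\ln\frac{1+\nu_j}{2\sqrt{\nu_j}}\ge\eta\ln\frac{1.1}{\sqrt{1.2}}>\frac\eta{250}.$$
The midpoint lies in $\mathcal K$. Thus $\Phi_\eta(X')\le2\max_{\mathcal K}\Phi_\eta-\Phi_\eta(X)-\eta/125$, and the claim follows. ∎

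> **Algorithm 2: Round or branch**
>
> **Input:** $A^{(1)},\dots,A^{(\ell)}$, $k$, $\varepsilon$, and a guess $\alpha$. **Output:** a list of $k$-dimensional subspaces.
>
> Start with $\eta=1$ and $\mathcal K=\{X\in\mathcal F_k:\langle M_i,I-X\rangle\le\alpha\text{ for all }i\}$. On each pair $(\mathcal K,\eta)$:
>
> 1. Compute $X\in\mathcal K$ with $\Phi_\eta(X)\ge\max_{\mathcal K}\Phi_\eta-\eta/250$. End the branch if the solver finds no point.
> 2. If $X$ is roundable, list the kernel of the projection from Lemma 2.10 and end the branch.
> 3. Otherwise, if $x(X)<\eta$, continue with $(\mathcal K,\eta/2)$.
> 4. Otherwise, recurse on $(\mathcal K_{w,\pm},\eta)$ for every cut.
>
> Discard any branch with more than $N_{\rm cut}=10^4\min\{\kappa,\sqrt{\kappa k},k/\varepsilon\}$ cuts.

**Lemma 2.13.** *Algorithm 2 runs in time $2^{O(E)}\cdot\mathrm{poly}$. If $\alpha\ge(1+\varepsilon)\mathsf{OPT}$, then with probability at least $0.9$ it lists a subspace of squared cost at most $(1+2\varepsilon)\alpha$.*

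*Proof.* Let $P$ be an optimal projection. Follow the branch given by the first part of Lemma 2.12, on which $P\in\mathcal K$ throughout.

*The convex programs.* On this branch, $P$ has slack at least $\varepsilon\,\mathsf{OPT}$ in each group constraint and at least $1/20$ in each cut. Moving $P$ slightly toward $(k/d)I$ shows that $\mathcal K$ contains a ball of radius $2^{-\mathrm{poly}}$ in the hyperplane $\operatorname{tr}X=k$. The ellipsoid method [GLS88] therefore performs Step 1 in polynomial time. We give it the same time limit on every branch.

*The number of cuts.* Step 3 is taken only when $\varepsilon<x<\eta$, so every scale satisfies $\eta>\varepsilon/2$. No cut is made at $\eta=1$, because $x<1$.

A scale $\eta\le1/2$ is entered from a point $X$ that is not roundable and has $x<2\eta$. At that moment, Lemma 2.11 gives
$$\max_{\mathcal K}\Phi_\eta\le2\max_{\mathcal K}\Phi_{2\eta}\le2\big(D(X)+\eta\big)\le8\kappa\eta^2+2\eta\le10\kappa\eta^2 .$$
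We also have $0\le\max_{\mathcal K}\Phi_\eta\le k$. Each cut lowers this maximum by at least $\eta/250$. Hence at most $2500\min\{\kappa\eta,k/\eta\}$ cuts are made at scale $\eta$. Summing geometric series over the dyadic scales in $(\varepsilon/2,1/2]$ gives
$$\sum_\eta\min\{\kappa\eta,k/\eta\}\le\min\{\kappa,\ 4\sqrt{\kappa k},\ 4k/\varepsilon\}.$$
So this branch is not discarded. It ends at a roundable $X\in\mathcal K$, and Lemma 2.10 gives the cost bound.

*Running time.* Every branch has $O(\log(1/\varepsilon))$ changes of scale and at most $N_{\rm cut}=O(S/\varepsilon)$ cuts. Each cut has $2^{O(k)}$ choices. The total time is $2^{O(kS/\varepsilon)}\cdot\mathrm{poly}$. ∎

*Proof of Theorem 1.2.* Let $T$ be the total squared error of the best ordinary rank-$k$ approximation of $A$. Then $T/\ell\le\mathsf{OPT}\le T$. Among $O(L/\varepsilon)$ guesses $\alpha=(1+\varepsilon)^jT/\ell$, one lies in $[(1+\varepsilon)\mathsf{OPT},(1+\varepsilon)^2\mathsf{OPT}]$. Run Algorithm 2 for each guess and return a basis of the best listed subspace. With probability at least $0.9$, its squared cost is at most $(1+2\varepsilon)(1+\varepsilon)^2\mathsf{OPT}$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

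### 2.3 Bicriteria Algorithm

Extra dimensions let us increase $X$ on both blocks, which cancels the error term in Lemma 2.9 entirely.

**Lemma 2.14.** *Let $X\in\mathcal F_k$ and $F=\operatorname{tr}(XY)$. In polynomial time one can find a subspace of dimension $k+O(\sqrt{FL}+L)$ such that, with probability at least $0.9$, every group $i$ has squared loss at most $\langle M_i,Y\rangle$.*

*Proof.* Let $p=\lceil144C_1L\rceil$ and $s=3\sqrt{C_1L/(F+p)}\le1/4$. Append $p$ zero columns to the data, and set
$$X'=(X+2sXY)\oplus\nu I_p,\qquad Y'=I-X'.$$
Choose $\nu\in[1/3,2/3]$ so that $k'=\operatorname{tr}X'=k+2sF+\nu p$ is an integer. Then $X'\in\mathcal F_{k'}$ and $k'\le k+6\sqrt{C_1FL}+p$.

On the original coordinates, $\frac12XY\preceq X'Y'\preceq2XY$. By (1), the lower bound gives
$$D(X')\ge\tfrac12\operatorname{tr}(X'Y')\ge(F+p)/9,$$
so $s^2D(X')\ge C_1L$. The upper bound gives $Y'+sX'Y'\preceq Y$ on the original coordinates.

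By Lemma 2.9, Algorithm 1 applied to $X'$ yields a $k'$-dimensional subspace of $\mathbb R^{d+p}$ with the required losses. Project this subspace onto $\mathbb R^d$. Doing so increases neither its dimension nor its distance from any data point. ∎

*Proof of Theorem 1.3.* Solve the semidefinite relaxation to obtain $X\in\mathcal F_k$ with $\max_i\langle M_i,Y\rangle\le(1+\varepsilon)\mathsf{OPT}$.

If $D\ge C_1L/\varepsilon^2$, then Lemma 2.9 with $s=\varepsilon$ gives a rank-$k$ solution and loses a further factor of at most $1+\varepsilon$. Otherwise, (1) gives $F\le\min\{k,2C_1L/\varepsilon^2\}$. Lemma 2.14 then uses $O(\min\{\sqrt{kL},L/\varepsilon\}+L)=O(S+L)$ extra dimensions.

Alternatively, keep all eigenvectors of $X$ with eigenvalue greater than $\varepsilon$. There are at most $k/\varepsilon$ of them, and the complementary projection satisfies $Q\preceq Y/(1-\varepsilon)$. Use the construction with the smaller rank bound, and rescale $\varepsilon$. ∎

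## 3 Conclusion

Socially fair low-rank approximation has a $(1+\varepsilon)$-approximation scheme with exponent $O(kS/\varepsilon)$, and $O(S+\log\ell)$ extra dimensions make the running time polynomial. Both upper bounds are unconditional and hold for all parameters.

The lower bound is conditional and needs small $\varepsilon$ and $\ell\ge(k/\varepsilon)^2$. It leaves a factor $E^{o(1)}$ in the exponent, which can hide the dependence on $\log\ell$ when $\ell$ is polynomial in $k/\varepsilon$. We have not determined the optimal exponent for fewer groups or for large approximation factors, nor the number of extra dimensions needed when $\ell>2^k$.
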